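\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Acal}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{SIS epidemics on sparse open networks: The epidemic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the threshold of the mean-field SIS equations on a sparse network whose agents leave and are succeeded by newcomers with new connections. Connections are sampled as in an Erd\H{o}s--R\'enyi graph of mean degree $d>1$, or from a graphon bounded above and away from zero. We let the population grow with $d$ and the turnover rate per agent $\gamma$ fixed. The threshold is the infection rate above which arbitrarily small imports sustain a level of infection bounded away from zero. We prove that it is positive if and only if the duration of an agent's stay has an exponential moment. When stays have exponential tail rate $\alpha\gamma$, with $0<\alpha<\infty$, and $\gamma/\delta\to0$, where $\delta$ is the recovery rate, the threshold is asymptotic to
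\[
\min\Big\{\delta/d,\ \sqrt{2\alpha\gamma\delta\log(\delta/\gamma)/\log d}\Big\},
\]
uniformly for $d$ bounded away from $1$. In this regime, the expected network predicts the right threshold exactly when $4\alpha\gamma d^2\ge(1-o(1))\delta$. The case $\alpha=1$ covers Poisson arrivals and departures with equal rates, at large times that are small compared with the population size.
\end{abstract}

\section{Introduction}

The first question asked of an epidemic model is whether the disease can sustain itself. For the mean-field SIS (Susceptible-Infected-Susceptible) model on a fixed network, the answer is classical. The critical infection rate is the recovery rate divided by the spectral radius of the adjacency matrix \cite{LY,VM}. In a real community, however, people leave and others come, and the newcomers bring different contacts. Then no single matrix describes the network.

Populations of this kind are studied as \emph{open multi-agent systems} \cite{HM,FF,VH}. Vizuete, Frasca and Panteley \cite{VFP} formulated an open SIS model with Poisson arrivals and departures and Erd\H{o}s--R\'enyi connections. To analyze it, they substituted replacements for arrivals and departures, and the expected adjacency matrix for the random one. They bounded two moments of the infection level of this simplified process in its stable regime, and supported the simplifications by simulations on a dense graph. The threshold of the original model, and the range in which the simplifications are valid, were left undetermined.

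Earlier results do not settle these questions when the mean degree is bounded. Graphon approximations of SIS epidemics \cite{VFG,Del} need growing degrees. The stability conditions of \cite{OP} for time-varying networks are sufficient conditions that concern independently switching edges and contain a term depending on the number of nodes. Node turnover is considered in \cite{AC}, but for its effect on the structure of the graph. Closest in spirit is the work on the stochastic SIS process when vertices renew their edges and keep their state \cite{JM,JLM,FMO}. In particular, \cite{JLM} finds metastability exponents on slowly evolving scale-free networks, where a highly connected vertex remains so after an update. In the model of \cite{VFP}, a large degree is a temporary accident. We will see that the threshold depends on how long such accidents can last.

In this paper, we keep the random, time-varying connections and let the population grow with the mean degree $d>1$ and the turnover rate per agent $\gamma$ fixed. We allow connections sampled from a graphon bounded above and away from zero, a direction proposed in \cite{VFP}. For replacements, we also allow any distribution of the duration of stays with mean $1/\gamma$. We first identify the long-term infection level and its threshold $\beta_c$ (Theorem~\ref{thm:limit}). This justifies the use of replacements at times small compared with the population size, provided that the newcomer's edges are resampled. Our main result is Theorem~\ref{thm:main}. It shows that $\beta_c>0$ if and only if stays have an exponential moment. For stays with tail rate $\alpha\gamma$, $0<\alpha<\infty$, it gives
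\begin{equation}\label{eq:intro}
\beta_c=(1+o(1))\min\left\{\frac\delta d,\ \sqrt{\frac{2\alpha\gamma\delta\log(\delta/\gamma)}{\log d}}\right\}\qquad\text{as }\frac\gamma\delta\to0,
\end{equation}
uniformly for $d$ bounded away from $1$, where $\delta$ is the recovery rate. The model of \cite{VFP} has $\alpha=1$. The first term is the prediction of the expected network, so \eqref{eq:intro} also tells exactly when that prediction is right.

Our proofs build on several known ideas. Survival by alternating between stars and paths is standard on fixed graphs \cite{PS,CD}. The first part of Theorem~\ref{thm:main} is a temporal counterpart of the criterion of \cite{BNNS}, which concerns exponential moments of degrees in the stochastic SIS process. The survival of branching random walks in random environments is known to depend on typical growth, which can be slower than mean growth \cite{CY,GJ}. Fractional moments are a standard tool for separating the two \cite{Com}. The main new step is an expansion of a fractional moment over the highly connected agents that an infection path visits. It is precise enough to give the constant in \eqref{eq:intro}.

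\section{SIS model on closed sparse networks}

On an undirected graph with adjacency matrix $A=[a_{ij}]$, the infection probabilities $x_i\in[0,1]$ obey
\begin{equation}\label{eq:sis}
\dot x_i=-\delta x_i+\beta(1-x_i)\sum_j a_{ij}x_j ,
\end{equation}
with $\beta,\delta>0$. Let $\lambda_1$ be the largest eigenvalue of $A$. The equilibrium $x=0$ is globally asymptotically stable if $\beta\lambda_1<\delta$, and unstable if $\beta\lambda_1>\delta$ \cite{LY}.

\begin{proposition}[Spectral radius \cite{KS}]
Consider Erd\H{o}s--R\'enyi graphs with $n\to\infty$ nodes and edge probability $d/n$, where $d\ge1$. With high probability, $\lambda_1=(1+o(1))\max\{d,\sqrt\Delta\}$, where $\Delta$ is the largest degree.
\end{proposition}

For fixed $d$, the largest degree diverges with $n$. The threshold $\delta/\lambda_1$ therefore tends to zero, whereas the expected matrix predicts $\delta/d$. Formula \eqref{eq:intro} is the analogue of this proposition for open networks, with the turnover rate in the role of the size.

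\section{Open SIS epidemics}

In this section, we define the open models. We write $n$ for the initial number of agents and $n(t)$ for their number at time $t$.

Let $W$ be a symmetric measurable function on $[0,1]^2$ with $0<W_-\le W\le W_+<\infty$, normalized so that its integral operator has norm $1$ on $L^2[0,1]$. Let $\psi>0$ be its Perron eigenfunction:
\[
\int_0^1W(\xi,\xi')\psi(\xi')\,d\xi'=\psi(\xi),\qquad \sup\psi=1,\qquad \chi:=1/\inf\psi\le W_+/W_- .
\]
Throughout, $d>1$ and $n>dW_+$.

\begin{assumption}[Connections and states]\label{ass:net}
Each agent has an independent label, uniform on $[0,1]$. Two agents with labels $\xi,\xi'$ whose stays overlap are linked, for the whole overlap, independently with probability $dW(\xi,\xi')/n$. The states of newcomers are independent copies of a random variable $\Theta\in[0,1]$ with mean $m>0$. The initial states are arbitrary in $[0,1]$. Between events, the states follow \eqref{eq:sis} with infection rate $\beta n/n(t)$.
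\end{assumption}

The population changes in one of two ways, independently of the labels, edges and states.

\begin{assumption}[Arrivals and departures]\label{ass:ad}
Agents arrive at Poisson rate $\gamma n$. Independently, at Poisson rate $\gamma n$, a uniformly chosen agent leaves, unless it is the only one.
\end{assumption}

\begin{assumption}[Replacements]\label{ass:rep}
There are $n$ sites with one agent each. The occupant of each site is replaced at the points of an independent stationary renewal process. Its intervals are distributed as $\ell/\gamma$, where $\ell>0$ and $\E\ell=1$.
\end{assumption}

For $W\equiv1$, Assumptions~\ref{ass:net} and \ref{ass:ad} give the original model of \cite{VFP}, with parameters $p=d/n$, $\mu_a=\mu_d=\gamma n$ and $\bar\beta=\beta n$. Under Assumption~\ref{ass:ad}, $\ell$ denotes an exponential variable of mean $1$. In both cases we set
\[
\alpha=\sup\{a\ge0:\E e^{a\ell}<\infty\}=\liminf_{x\to\infty}\frac{-\log\Pb(\ell>x)}{x}\in[0,\infty].
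\]
As in \cite{VFP}, the infection level is $V(t)=n(t)^{-1}\sum_ix_i(t)^2$.

\section{A random tree as an approximation}

We now describe the past of a typical agent in a large population. Let $\nu$ be the measure on intervals $I=[z,z+\ell/\gamma]$ induced by $\gamma\,dz$ on $\mathbb R$ and the law of $\ell$. It is invariant under translations and time reversal. For a fixed interval $J$ of length $L/\gamma$,
\begin{equation}\label{eq:nu}
\nu\{I\supseteq J\}=Q(L):=\E(\ell-L)_+\ge1-L,\qquad
\int_{I\cap J\ne\emptyset}g(\gamma|I|)\,\nu(dI)=\E[(\ell+L)g(\ell)].
\end{equation}
In particular, the intervals containing a given point have mass $1$.

\begin{definition}[Tree of agents]\label{def:tree}
Each agent $u$ of the tree $\Tcal$ has a label $\xi_u$, a stay $I_u=[I_u^-,I_u^+]$ and an independent copy $\Theta_u$ of $\Theta$. The root $o$ has a uniform label and an independent stay with law $\nu$ restricted to $\{I\ni0\}$. The children of each $u$ form an independent Poisson process of intensity
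$d\cdot W(\xi_u,\xi')\,\one_{I\cap I_u\ne\emptyset}\,d\xi'\,\nu(dI)$.
\end{definition}

Time runs backwards on $\Tcal$, so $I_u^+$ represents the arrival of $u$. We say that $u$ is present during $I_u$.

\begin{definition}[Particles]
One particle is placed at $o$ at time $0$. Independently, each particle dies at rate $\delta$ and creates a new particle at rate $\beta$ on each neighbor that is present. At time $I_u^+$, the particles at $u$ are removed, and each is declared successful with probability $\Theta_u$. \emph{Success} means that some particle is successful. \emph{Survival} means that there are particles at all times.
\end{definition}

Write $X=\Pb(\text{success}\mid\Tcal)$ and $X_0=\Pb(\text{survival}\mid\Tcal)$. The latter does not depend on the variables $\Theta_u$.

\begin{lemma}\label{lem:basic}
Almost surely, finitely many particles are born in each bounded time interval, and survival implies success.
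\end{lemma}
\begin{proof}
The agents that can be reached by time $T$ form a tree dominated by a Galton--Watson tree with Poisson offspring of mean $dW_+(1+\gamma T)$. Poisson tails decay faster than any exponential. By the Borel--Cantelli lemma, the largest degree $\Delta_R$ up to depth $R$ is therefore $o(R)$ almost surely. Given $\Tcal$, the mean number of particles of generation $R$ born by time $T$ is at most $(\beta T\Delta_R)^R/R!$, which is summable.

Each generation of $\Tcal$ is finite and each stay is bounded, so survival implies that every depth is reached. Choose $h,C>0$ with $\nu\{I\supseteq[0,h],\,|I|\le C\}>0$. Suppose that depth $R$ is first reached at time $\sigma$, at an agent $u$. Let $\mathcal F_R$ be generated by the labels and stays up to depth $R$, the variables $\Theta$ up to depth $R-1$, and the particles up to time $\sigma$.

If $I_u^+\le\sigma+h$, the particle at $u$ is successful with conditional probability at least $me^{-\delta h}$. Otherwise, with conditional probability bounded below, $u$ has a child whose stay contains $[\sigma,\sigma+h]$ and has length at most $C$, a particle is created there, and that particle is successful. Thus $\Pb(\text{success}\mid\mathcal F_R)\ge c>0$ whenever depth $R$ is reached. L\'evy's zero--one law completes the proof.
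\end{proof}

\begin{theorem}[Long-term level]\label{thm:limit}
Let Assumption~\ref{ass:net} hold, and let $n\to\infty$ with all other parameters fixed. Let $t_n\to\infty$. Under Assumption~\ref{ass:rep}, or under Assumption~\ref{ass:ad} with $t_n=o(n)$,
\[
\E V(t_n)\to V_\infty:=\E X^2 .
\]
Moreover, $V_\infty\ge\E X_0^2$, and $V_\infty\to\E X_0^2$ as $m\to0$.
\end{theorem}
\begin{proof}
Fix $T$. Consider the agents present during $[t_n-T,t_n]$, reverse time from $t_n$, and truncate their stays to $[0,T]$, recording which ends were truncated. The counting measure of these stays, divided by $n$, converges weakly in probability to the corresponding truncation of $\nu$. For replacements, this is the law of large numbers over the sites. For arrivals and departures, $n(t)$ is a reflected symmetric random walk, so $\sup_{t\le t_n}|n(t)-n|=O_{\Pb}(\sqrt{nt_n})=o_{\Pb}(n)$. Each agent then leaves at rate $\gamma n/n(t)=\gamma+o(1)$. The claim follows by comparison with independent exponential stays of slightly larger and slightly smaller rates.

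Given the stays, labels and edges are sampled as in Assumption~\ref{ass:net}. Explore the graph to distance $R$ from a uniform agent present at $t_n$, as usual for inhomogeneous random graphs \cite{BJR}. The neighbors of each explored agent converge to the Poisson process of Definition~\ref{def:tree}. The number of explored agents is tight, and a cycle appears with probability $o(1)$. Hence this ball converges in law to the ball of $\Tcal$ truncated to $[0,T]$.

Solve the SIS equations on the ball, with initial states $1$ at time $t_n-T$ and with the agents at distance $R$ held at $1$. Call $x^+$ the final state of the root, and define $x^-$ with $0$ in place of $1$. The equations are cooperative, so the true state lies between $x^-$ and $x^+$. Both are continuous in the endpoints of the stays, except at ties, which have limiting probability zero. Since also $n/n(t)\to1$ uniformly, $x^\pm$ converge in law to their versions on $\Tcal$.

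On the tree, $x^+$ is the probability, given $\Tcal$, that by time $T$ there is a success or a visit to depth $R$, or that a particle is alive at $T$. Indeed, let $q_i(z)$ be the probability of the complementary event for one particle started at $i$ at time $z$. Conditioning on its first transition gives
\[
-q_i'=\delta(1-q_i)-\beta q_i\sum_ja_{ij}(1-q_j),\qquad q_i(I_i^+)=1-\Theta_i\ \text{ if }I_i^+<T.
\]
This is \eqref{eq:sis} for $1-q$ in reversed time, with the required boundary values. Likewise, $x^-$ is the probability of a success by time $T$ when particles at depth $R$ are deleted. Let $R\to\infty$ and then $T\to\infty$. By Lemma~\ref{lem:basic}, both probabilities tend to $X$. As $\E V(t_n)$ is the mean squared state of a uniform agent, the first claim follows.

Lemma~\ref{lem:basic} also gives $X\ge X_0$. On extinction, the total number $N$ of particles is finite. Hence $\E(X-X_0)\le\E[\one_{\rm extinction}\min\{1,mN\}]$, which tends to $0$ with $m$.
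\end{proof}

\begin{definition}[Epidemic threshold]
The survival probability is nondecreasing in $\beta$. We set $\beta_c=\inf\{\beta:\Pb(\text{survival})>0\}$.
\end{definition}

Below $\beta_c$, the long-term level vanishes with the imports. Above $\beta_c$, it exceeds a positive constant however small the imports are. Arrivals and departures have the same level and threshold as replacements with exponential stays.

\section{First moment}

For exponential stays, we first derive a bound that holds at every population size and keeps the random connections.

\begin{theorem}[Expectation]\label{thm:first}
Let Assumptions~\ref{ass:net} and \ref{ass:rep} hold with exponential $\ell$. Suppose that $\beta\,(d+\chi(1+\delta/\gamma))<\delta+\gamma$. Then $\Lambda:=\beta d/(1-\chi\beta/\gamma)$ lies in $(0,\delta+\gamma)$, and for all $n$ and $t$,
\[
\E V(t)\le e^{-(\delta+\gamma-\Lambda)t}+\frac{\gamma m}{\delta+\gamma-\Lambda}.
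\]
\end{theorem}
\begin{proof}
The claim on $\Lambda$ is a rearrangement of the hypothesis. Let $y\ge x$ solve $\dot y=\beta Ay-\delta y$ with the same initial and newcomer states. The labeled graph $G_t$ is a stationary Markov process, whose law we call $\pi$. Let $P_j$ be the operator that averages over the label and edges of site $j$. It is a conditional expectation, hence an orthogonal projection in $L^2(\pi)$. Applying the generator to $y_if(G)$, we see that $u_i(t,G)=\E[y_i(t)\mid G_t=G]$ satisfies
\[
\dot u_i=\beta\sum_ja_{ij}u_j-\gamma\sum_{j\ne i}(u_i-P_ju_i)-(\delta+\gamma)u_i+\gamma m .
\]
Use the inner product $\langle u,v\rangle=n^{-1}\sum_i\E_\pi u_iv_i$. Set $\mathcal D=n^{-1}\sum_{i\ne j}\E_\pi(u_i-P_ju_i)^2$ and $\psi_i=\psi(\xi_i)$. We have $a_{ij}\psi_j/\psi_i\le\chi$ and $P_j(a_{ij}\psi_j/\psi_i)=d/n$. Writing $u_i=P_ju_i+(u_i-P_ju_i)$ and using the triangle inequality in the second step below, we get
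\[
\langle u,Au\rangle\le\frac1n\sum_{i\ne j}\E_\pi\Big[a_{ij}\frac{\psi_j}{\psi_i}u_i^2\Big]
\le\big(\sqrt d\,\|u\|+\sqrt{\chi\mathcal D}\big)^2
\le\frac{d\|u\|^2}{1-\chi\beta/\gamma}+\frac\gamma\beta\mathcal D .
\]
Thus the quadratic form of the linear part of the equation is at most $(\Lambda-\delta-\gamma)\|u\|^2$. Variation of constants, $\|u(0)\|\le1$ and $\E V\le\langle1,u\rangle\le\|u\|$ give the result.
\end{proof}

\begin{remark}[Limits of first moments]
Take $W\equiv1$ and exponential stays. With probability proportional to $e^{-\gamma nt}$, the graph is complete and unchanged up to time $t$. The linearized system is therefore unstable in mean once $\beta(n-1)>\delta+\gamma n$, which for large $n$ means $\beta>\gamma$. Even on $\Tcal$, a persistent star with $k$ leaves makes the mean number of particles grow once $\beta\sqrt k>\delta+\gamma(k+1)$. For slow turnover and $k\approx\delta/\gamma$, this happens near $\beta=2\sqrt{\gamma\delta}$. For fixed $d$, both values are of smaller order than \eqref{eq:intro}.
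\end{remark}

\section{Fractional moment}

From now on, the proofs use the time unit in which $\delta=1$, and $\eps=\gamma/\delta$ denotes the turnover rate.

In this section, fix $0<\alpha_0<\alpha$ and $b,\rho\in(0,1)$. For $s\in(0,1]$ and $\beta<b$, set
\[
w=(\beta/b)^s,\qquad\omega=(1-b)s/4,\qquad K=\beta^{-3/2}.
\]
We will prove extinction for small $\beta$ under the conditions
\begin{equation}\label{eq:cond}
s\beta^2\le4b\alpha_0\eps,\qquad dw(1+\eps/\omega)\le\rho .
\end{equation}
They imply $dw\le\rho$ and $d\le1/\beta$. Constants, and the meaning of ``small'', depend only on $\alpha_0,b,\rho,W$ and the law of $\ell$. They do not depend on $d$, $\eps$ or $s$.

Choose $\alpha_0<\alpha_1<\alpha_2<\alpha$. Put $q'=\alpha_1/\alpha_0$, and let $1/q+1/q'=1$. Since $\E\ell=1$, we can fix $\kappa\in(0,1)$ with
\[
q\kappa<\alpha,\qquad\rho':=\rho\,(\kappa+\E[\ell e^{\kappa\ell}])<1 .
\]
Let $\phi(L)=1+Le^{\kappa L}/\kappa$. Then $\phi(L)\ge e^{\kappa L}$ and $\E[(1+\ell)\phi(\ell)^q]<\infty$.

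\subsection{Decomposition of paths}

Let $Z_t$ be the mean number of particles at time $t$, given $\Tcal$. It is a sum over nearest-neighbor paths on $[0,t]$ that start at $o$ and occupy only agents that are present. A path with $k$ jumps has weight $e^{-t}\beta^k$, integrated over its jump times.

Fix the endpoint $v$ of the path, and call the ancestral line $o=v_0,\dots,v_r=v$ the \emph{spine}. Put $\tau_0=0$ and $\tau_i=\max\{\tau_{i-1},I_{v_i}^-\}$. Define the \emph{window} of each agent by
\[
J_{v_i}=[\tau_i,I_{v_i}^+],\qquad J_u=I_u\cap J_{{\rm parent}(u)}\quad\text{for $u$ off the spine}.
\]
A path ending at $v$ can occupy $u$ only during $J_u$. On the spine, this holds because the ancestors of $u$ must be visited first. Off the spine, it follows by induction, because the parent of $u$ is visited both before and after $u$. We discard the agents with empty windows, and consider only endpoints with $\tau_r\le t$ and nonempty windows along the spine.

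For $z\in J_u$, let $D_u(z)$ be the number of children of $u$ present at time $z$, and let $D_u(z)=0$ otherwise. Call $u$ a \emph{hub} if $D_u(z)>K$ for some $z$. Set
\[
Y_u=\eps\int D_u(z)\one_{D_u(z)>K}\,dz,\qquad
\zeta_u=\begin{cases}\beta^{-7}e^{\alpha_0Y_u}&\text{if $u$ is a hub,}\\1&\text{otherwise.}\end{cases}
\]
The \emph{skeleton} of a path is the smallest subtree $S$ containing the spine and all the hubs that the path visits. Every vertex of $S$ is visited. Every leaf of $S$ (a vertex with no child in $S$) other than $v$ is a hub. Let $|S|$ be its number of edges, and let $Z_t(v,S)$ be the total weight of the paths with endpoint $v$ and skeleton $S$.

\begin{lemma}[One skeleton]\label{lem:skel}
Under \eqref{eq:cond} and for small $\beta$,
\[
Z_t(v,S)^s\le e^{-2\omega t}\,w^{|S|}\prod_{u\in S}\zeta_u .
\]
\end{lemma}
\begin{proof}
Let $H$ be the set of hubs of $S$. Call an edge of $S$ from $u$ to its child $u'$ \emph{regular} if $u'$ is the only child of $u$ in $S$ and none of $u'$, $u$, ${\rm parent}(u)$ is in $H$.

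We first count the other edges. Since $S$ has at most $|H|+1$ leaves, at most $2|H|$ edges leave vertices with two or more children. At most $|H|$ edges enter a hub, and at most $|H|$ leave a hub with one child. In particular, hubs have at most $3|H|$ children in $S$, and these account for at most $3|H|$ further edges. So at least $|S|-7|H|$ edges are regular.

Delete the hubs outside $H$. Also delete the agents beyond a large depth; this last restriction is removed at the end by monotone convergence. Let $A(z)$ be the adjacency matrix of the remaining edges $uu'$ with $z\in J_u\cap J_{u'}$. Let $\Gamma(z)_{uu'}=1$ if such an edge is regular and $u'$ is the child, and let all other entries be $0$. The matrix
\[
B(z)=\beta A(z)+(b-\beta)\Gamma(z)
\]
raises the weight of a downward jump along a regular edge from $\beta$ to $b$. Every path with skeleton $S$ makes each of these jumps at least once. Hence
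\begin{equation}\label{eq:boost}
Z_t(v,S)\le(\beta/b)^{|S|-7|H|}M(t)_{ov},\qquad\text{where }\dot M=MB-M,\quad M(0)={\rm Id}.
\end{equation}

Split $A=A_0+A_1$, where $A_1(z)$ contains the edges whose parent $u$ has $D_u(z)>K$. In $A_0$, each vertex has one parent at most and $K$ children at most. The parent-to-child part of $A_0$ thus has orthogonal rows of norm at most $\sqrt K$, so $\|A_0\|\le2\sqrt K$. The graph $A_1$ is bipartite and has at most
\[
N(z)=\sum_{u\in H}D_u(z)\one_{D_u(z)>K}
\]
edges. Its spectrum is symmetric and ${\rm tr}A_1^2\le2N$, so $\|A_1\|\le\sqrt N$. Each row and column of $\Gamma$ has at most one nonzero entry, so $\|\Gamma\|\le1$.

Moreover, $A_1$ is supported on the hubs and their children, and no regular edge touches these vertices. Thus $A_1$ and $\Gamma$ act on disjoint sets of coordinates. For every unit vector $y$,
\[
y^TB(z)y\le2\beta\sqrt K+\max\{b,\beta\sqrt{N(z)}\}\le2\beta^{1/4}+b+\frac{\beta^2N(z)}{4b}.
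\]
For small $\beta$, we have $2\beta^{1/4}\le(1-b)/2$, and therefore
\[
\|M(t)\|\le\exp\Big(-\frac{1-b}2\,t+\frac{\beta^2}{4b\eps}\sum_{u\in H}Y_u\Big).
\]
Insert this in \eqref{eq:boost} and take the power $s$. The first condition in \eqref{eq:cond} and $(b/\beta)^{7s}\le\beta^{-7}$ give the claim.
\end{proof}

\subsection{Sum over skeletons}

In the next two lemmas, $u$ has a given label $\xi$ and a given window $J$ of length $L/\eps$. Its off-spine descendants are generated as in Definition~\ref{def:tree}. It may have one additional, prescribed child on the spine.

\begin{lemma}[Hubs are rare]\label{lem:hub}
Under \eqref{eq:cond} and for small $\beta$, we have $\|\one_{\{u\ {\rm hub}\}}\zeta_u\|_{q'}\le\iota(\beta)e^{\kappa L/2}$, where $\iota(\beta)\to0$ as $\beta\to0$.
\end{lemma}
\begin{proof}
Cover $J$ by at most $L+1$ consecutive blocks of length $1/\eps$. Let $M_j$ be one plus the number of off-spine children whose stays meet block $j$. If $u$ is a hub, the set $\Acal=\{j:M_j>K\}$ is nonempty and $Y_u\le\sum_{j\in\Acal}M_j$. Summing over the possible sets gives
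\[
\one_{\{u\ {\rm hub}\}}e^{\alpha_1Y_u}\le\sum_{\Acal\ne\emptyset}e^{-(\alpha_2-\alpha_1)K|\Acal|}\exp\Big(\alpha_2\sum_{j\in\Acal}M_j\Big).
\]
A stay of length $\ell/\eps$ meets at most $\ell+2$ blocks. By the exponential formula for Poisson processes and \eqref{eq:nu}, the last exponential has mean at most
\[
\exp\Big(|\Acal|\big(\alpha_2+dW_+\E[(1+\ell)e^{\alpha_2(\ell+2)}]\big)\Big).
\]
Since $d\le1/\beta=o(K)$, each term of the sum has mean at most $\varrho^{|\Acal|}$, where $\varrho=e^{-(\alpha_2-\alpha_1)K/2}$. The total is at most
\[
(1+\varrho)^{L+1}-1\le\varrho(L+1)e^{\varrho(L+1)}\le C\varrho\,e^{\kappa L/2}.
\]
We can thus take $\iota(\beta)=\beta^{-7}(C\varrho)^{1/q'}$.
\end{proof}

Consider the finite subtrees $S$ rooted at $u$ whose other vertices are off the spine and whose leaves other than $u$ are hubs. Let $\Xi_u$ be the sum of $w^{|S|}\prod_{u'\in S}\zeta_{u'}$ over these trees. Let $\Phi_u=\Xi_u-\one_{\{u\ \text{not a hub}\}}$, which omits the one-vertex tree when $u$ is not a hub. Then
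\begin{equation}\label{eq:rec}
\Xi_u=\zeta_u\prod_{u'}(1+w\Phi_{u'}),
\end{equation}
where the product runs over the off-spine children whose stays meet $J$.

\begin{lemma}[Side branches]\label{lem:side}
For every sufficiently small $\theta>0$, there is $\beta_0>0$ such that \eqref{eq:cond} and $\beta\le\beta_0$ imply $\E\Phi_u\le\theta\psi(\xi)\phi(L)$. In particular, $\E\Xi_u\le1+\theta\phi(L)$.
\end{lemma}
\begin{proof}
By monotone convergence, it suffices to treat the sums over trees of height less than $R$. We use induction on $R$, the sums being empty for $R=0$.

Condition on the labels and stays of the children of $u$. These determine $\zeta_u$, and the variables $\Phi_{u'}$ are conditionally independent. By \eqref{eq:rec}, the induction hypothesis and H\"older's inequality,
\begin{equation}\label{eq:holder}
\E\Phi_u\le\E\Pi-1+\|\one_{\{u\ {\rm hub}\}}\zeta_u\|_{q'}\|\Pi\|_q,\qquad
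\Pi=\prod_{u'}\big(1+w\theta\psi(\xi_{u'})\phi(\eps|I_{u'}\cap J|)\big).
\end{equation}
Write $|I\cap J|=\int_J\one_{z\in I}\,dz$ and use \eqref{eq:nu} to obtain
\[
\int_{I\cap J\ne\emptyset}\phi(\eps|I\cap J|)\,\nu(dI)\le1+L+\frac L\kappa\E[\ell e^{\kappa\ell}]\le\frac{\rho'}\rho\Big(1+\frac L\kappa\Big).
\]
Put $y=\rho'\theta\psi(\xi)$ and take $\theta\le\kappa^2$. The exponential formula and $dw\le\rho$ give
\[
\E\Pi-1\le e^{y(1+L/\kappa)}-1=(e^y-1)+e^y(e^{yL/\kappa}-1)\le ye^y\phi(L).
\]
Next, $(1+w\theta\phi)^q-1\le qw\theta(2\phi)^q$, because $w\theta\le1\le\phi$. Therefore
\[
\E\Pi^q\le\exp\big(W_+q2^q\theta\,\E[(\ell+L)\phi(\ell)^q]\big)\le e^{C\theta(1+L)}.
\]
For small $\theta$, we thus have $\|\Pi\|_q\le2e^{\kappa L/2}$ and $\rho'e^\theta<1$. By \eqref{eq:holder} and Lemma~\ref{lem:hub},
\[
\E\Phi_u\le\big(\rho'e^\theta\theta+2\chi\iota(\beta)\big)\psi(\xi)\phi(L).
\]
For small $\beta$, the bracket is at most $\theta$, which closes the induction.
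\end{proof}

\begin{proposition}[Extinction]\label{prop:ext}
There are $\beta_0,C>0$, depending only on $\alpha_0,b,\rho,W$ and the law of $\ell$, such that \eqref{eq:cond} and $\beta\le\beta_0$ imply $\E Z_t^s\le Ce^{-\omega t}$. In particular, the particles die out almost surely.
\end{proposition}
\begin{proof}
Let $C_1=\E[(1+\ell)\phi(\ell)]$. Fix $\theta$ as in Lemma~\ref{lem:side}, small enough that $\rho(1+C_1\theta)<1$. The function $x^s$ is subadditive and $\tau_r\le t$, so Lemma~\ref{lem:skel} gives
\[
Z_t^s\le e^{-\omega t}\sum_{r\ge0}\ \sum_{v\text{ at depth }r}w^re^{-\omega\tau_r}\prod_{i=0}^r\Xi_{v_i}.
\]
Apply the Mecke formula \cite{LP} at each generation of the spine. The mean of the inner sum becomes an integral over the labels and stays of the spine, against the intensities of Definition~\ref{def:tree}. Given these, the off-spine children of the different $v_i$ are independent Poisson processes with their original laws. The mean of the product is therefore at most $\prod_i(1+\theta\phi(\eps|I_{v_i}|))$.

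Integrate the stays from $v_r$ back to $v_1$. The stay of $v_i$ either contains $\tau_{i-1}$ or begins later. With the factor $e^{-\omega(\tau_i-\tau_{i-1})}$, it contributes at most
\[
\E[(\ell+\eps/\omega)(1+\theta\phi(\ell))]\le(1+\eps/\omega)(1+C_1\theta).
\]
The root contributes at most $1+C_1\theta$. The labels contribute at most $d^r$, because $W$ has operator norm $1$. By \eqref{eq:cond},
\[
\E Z_t^s\le e^{-\omega t}(1+C_1\theta)\sum_{r\ge0}\big(\rho(1+C_1\theta)\big)^r.
\]
Finally, a particle is alive at time $t$ with probability at most $\E\min\{1,Z_t\}\le\E Z_t^s$.
\end{proof}

\section{Persistence}

We prove survival by selecting certain particles, called \emph{seeds}, that form a branching process whose types are the labels of their agents. By Lemma~\ref{lem:basic}, infinitely many seeds imply survival. We use the following standard criterion.

\begin{lemma}\label{lem:gw}
Suppose that the offspring of a seed of label $\xi$ satisfy $\E\sum\psi(\xi')\ge M\psi(\xi)$, with $M>1$. Suppose also that their number has second moment at most $C$, for all $\xi$. Then a seed has infinitely many descendants with positive probability.
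\end{lemma}
\begin{proof}
Suppose that generation $j$ is nonempty with probability at least $y\psi(\xi)$ for all $\xi$, where $0<y\le1$. For generation $j+1$, this probability is at least
\[
\E\Big[1-\prod(1-y\psi(\xi'))\Big]\ge yM\psi(\xi)-Cy^2/2 .
\]
This is at least $y\psi(\xi)$ for a small fixed $y$, and induction applies.
\end{proof}

\begin{proposition}[Survival]\label{prop:surv}
With $\delta=1$, survival has positive probability in each of the following cases.
\begin{enumerate}
\item[(a)] For some $h>0$, $\ \beta d\,(1-2\eps h)(1-e^{-(1+\beta)h})>1+\beta$.
\item[(b)] The variable $\ell$ is exponential and $\beta(d-1)>1+\eps$.
\item[(c)] We have $\alpha<\infty$, $\beta\le1$ and, for some $h\in(0,1]$ with $2\eps h<1$,
\begin{equation}\label{eq:star}
\alpha\eps\Big(\frac4{\beta^2}+2\Big)\log\frac{15}{\beta h}<\log\big(d(1-2\eps h)\big).
\end{equation}
\end{enumerate}
\end{proposition}
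\begin{proof}
In each construction, different offspring use disjoint, unexplored subtrees, and the initial particle is a seed with positive probability. The second moments are bounded uniformly in the label, by Poisson domination. It remains to bound the means in Lemma~\ref{lem:gw}.

(a) A seed is a particle at an agent $u$ at a time $\sigma$ with $I_u\supseteq[\sigma,\sigma+h]$. Consider the children of $u$ present throughout $[\sigma,\sigma+2h]$. The offspring are the first particles that the seed creates on these children before $\sigma+h$. By \eqref{eq:nu}, we can take
\[
M=d\,Q(2\eps h)\int_0^h\beta e^{-(1+\beta)z}dz>1 .
\]

(b) The offspring of a seed are the first particles that it creates on the children of its agent. By the memoryless property, the remaining stays of these children are again independent and exponential. The children present at the birth of the seed have $\nu$-mass $1$. Those that appear during its life have mean mass $\eps/(1+\eps)$. Each receives a particle with probability $\beta/(\beta+1+2\eps)$. Hence
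\[
M=d\,\frac{1+2\eps}{1+\eps}\,\frac\beta{\beta+1+2\eps}\ge\frac{\beta d}{1+\eps+\beta}>1 .
\]

(c) Put $k=\lceil4/\beta^2\rceil$, $g=\beta h/15$ and $r=\lfloor T/\log(1/g)\rfloor$, where $T$ is large. Below, $c$ denotes positive constants independent of $T$ and of the label. A seed is a particle at $u$ at a time $\sigma$ with $I_u\supseteq[\sigma,\sigma+T+h]$.

\emph{Growth.} The number of children of $u$ present throughout $[\sigma,\sigma+T]$ is Poisson, with mean between $dW_-Q(\eps T)$ and $dW_+$. The event $\mathcal S$ that there are at least $k$ of them has probability at least $cQ(\eps T)^k$. On $\mathcal S$, keep only the births between $u$ and $k$ such children. The numbers of particles at the center and at the leaves form a two-type Markov branching process with binary branching. Its mean generator is
$\left(\begin{smallmatrix}-1&\beta k\\ \beta&-1\end{smallmatrix}\right)$,
with top eigenvalue $\beta\sqrt k-1\ge1$. After multiplication by $e^{-(\beta\sqrt k-1)T}$, both numbers converge as $T\to\infty$ to limits that are positive with positive probability \cite[Ch.~V]{AN}. So, with probability at least $c$, there are at least $ce^T$ particles at $u$ at time $\sigma+T$.

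\emph{Spreading.} Let $\sigma_j=\sigma+T+jh$. A \emph{route} is a line of descent $u=u_0,u_1,\dots,u_r$ with
\[
I_{u_j}\supseteq[\sigma_{j-1},\sigma_{j+1}]\quad(1\le j<r),\qquad I_{u_r}\supseteq[\sigma_{r-1},\sigma_r+T+h].
\]
On a route, a particle at $u_{j-1}$ at time $\sigma_{j-1}$ has a child at $u_j$ at time $\sigma_j$ with probability at least $e^{-2h}(1-e^{-\beta h})\ge g$. Each particle at $u$ at time $\sigma_0$ therefore has a descendant at $u_r$ at time $\sigma_r$ with probability at least $g^r\ge e^{-T}$. Given $\Tcal$, these trials are independent. Thus, on $\mathcal S$, the end of any given route is reached with conditional probability at least $c$. We select one particle at each end that is reached. These particles are seeds at time $\sigma_r$, and they are the offspring.

\emph{Mean.} By \eqref{eq:nu}, the sum of $\psi(\xi_{u_r})$ over all routes has mean $\psi(\xi_u)d^rQ(2\eps h)^{r-1}Q(\eps(T+2h))$. Adding a child to $u$ cannot destroy $\mathcal S$. By the Mecke formula, restricting this mean to $\mathcal S$ thus leaves at least a fraction $\Pb(\mathcal S)$ of it. We can take
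\[
M=c\,\big(d(1-2\eps h)\big)^r\,Q(\eps(T+2))^{k+1}.
\]
Since $Q(x)\ge\Pb(\ell>x+1)$, we have $Q(\eps(T+2))\ge e^{-\alpha\eps T-o(T)}$ along a sequence $T\to\infty$. Along this sequence,
\[
\frac{\log M}T\ge\frac{\log(d(1-2\eps h))}{\log(1/g)}-\alpha\eps(k+1)-o(1).
\]
By \eqref{eq:star}, $M>1$ for some $T$, which we fix.
\end{proof}

\section{Epidemic threshold}

We now combine the conditions for extinction and survival.

\begin{theorem}[Threshold]\label{thm:main}
Fix $W$ and the law of $\ell$.
\begin{enumerate}
\item[(i)] For all $d>1$ and $\gamma,\delta>0$, we have $\beta_c>0$ if and only if $\alpha>0$.
\item[(ii)] Suppose that $0<\alpha<\infty$, and for $\gamma<\delta$ let
\[
\beta_*=\min\left\{\frac\delta d,\ \sqrt{\frac{2\alpha\gamma\delta\log(\delta/\gamma)}{\log d}}\right\}.
\]
For every $d_0>1$, we have $\sup_{d\ge d_0}|\beta_c/\beta_*-1|\to0$ as $\gamma/\delta\to0$.
\item[(iii)] If $\ell$ is exponential, then for all $d>1$ and $\gamma,\delta>0$,
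\[
\frac{\delta+\gamma}{d+\chi(1+\delta/\gamma)}\le\beta_c\le\frac{\delta+\gamma}{d-1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We take $\delta=1$.

(i) If $\alpha=0$, choose $h\le1$ with $d(1-2\eps h)>1$. Then \eqref{eq:star} holds for all $\beta\in(0,1]$, so $\beta_c=0$. If $\alpha>0$, take $s=1$, $b=\rho=1/2$ and any $\alpha_0\in(0,\alpha)$. Conditions \eqref{eq:cond} hold for all small $\beta$, and Proposition~\ref{prop:ext} gives $\beta_c>0$.

(ii) Put $s_0=2\log d/\log(1/\eps)$. Then
\[
\beta_*=\min\{1/d,\ 2\sqrt{\alpha\eps/s_0}\}\le C\sqrt{\eps\log(1/\eps)}\to0 .
\]
Fix $\eta\in(0,1)$. All estimates below are uniform in $d\ge d_0$.

For the lower bound, take
\[
\beta=(1-\eta)\beta_*,\qquad b=1-\eta/2,\qquad\alpha_0=\alpha(1-\eta)/b,\qquad s=\min\{1,(1+\eta)s_0\}.
\]
Then $s\beta^2\le4(1+\eta)(1-\eta)^2\alpha\eps\le4b\alpha_0\eps$. If $s=1$, we have $dw\le(1-\eta)/b$. Otherwise, $\beta/b\le\eps^{1/2-o(1)}$ gives $w\le d^{-(1+\eta)(1-o(1))}$, so $dw\le d_0^{-\eta/2}$ for small $\eps$. Also, $\eps/\omega=O(\eps\log(1/\eps))\to0$. Hence \eqref{eq:cond} holds for small $\eps$, with any fixed $\rho<1$ larger than both $(1-\eta)/b$ and $d_0^{-\eta/2}$. Since $\beta\to0$, Proposition~\ref{prop:ext} gives $\beta_c\ge(1-\eta)\beta_*$.

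For the upper bound, take $\beta=(1+\eta)\beta_*$. If $\beta_*=1/d$, Proposition~\ref{prop:surv}(a) applies for small $\eps$ with $h=\eps^{-1/2}$. Otherwise, $2\sqrt{\alpha\eps/s_0}<1/d=\eps^{s_0/2}$, that is, $4\alpha<s_0\eps^{s_0-1}$. For small $\eps$, this forces $s_0<2$, and so $\beta^2\ge2\alpha\eps$. With $h=1$, the left side of \eqref{eq:star} is at most
\[
(1+o(1))\frac{s_0}{(1+\eta)^2}\cdot\frac12\log\frac1\eps=(1+o(1))\frac{\log d}{(1+\eta)^2}.
\]
The right side is $\log d-o(1)$, so Proposition~\ref{prop:surv}(c) applies. In both cases, $\beta_c\le(1+\eta)\beta_*$.

(iii) Below the left-hand value, Theorems~\ref{thm:limit} and \ref{thm:first} give $\E X_0^2\le\gamma m/(\delta+\gamma-\Lambda)$ for every $m>0$. Hence $X_0=0$ almost surely. The upper bound is Proposition~\ref{prop:surv}(b).
\end{proof}

The second term of $\beta_*$ has the following informal reading, with $\delta=1$. A star with $k$ leaves amplifies the infection at rate $\beta\sqrt k-1$, and the probability that it stays intact decays at a rate close to $\alpha\eps k$. The best compromise is $k=4/\beta^2$, for which an amplification by a large factor $F$ has probability about $F^{-4\alpha\eps/\beta^2}$. Such an amplification carries the infection to about $F^{\log d/\log(1/\beta)}$ new agents. The threshold is where the two exponents balance. Proposition~\ref{prop:ext} shows that, when this term is the minimum, no other mechanism does asymptotically better.

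Substituting the expected matrix for the random one, as in \cite{VFP}, leads for large $n$ to the stability condition $\beta d<\delta$. We can now say when this is correct.

\begin{corollary}[Fixed network approximation]
Fix $W$, $d_0>1$ and a law of $\ell$ with $0<\alpha<\infty$. Along any sequence of parameters with $\gamma/\delta\to0$ and $d\ge d_0$,
\[
\frac{\beta_cd}\delta\to1\qquad\text{if and only if}\qquad\liminf\frac{4\alpha\gamma d^2}\delta\ge1 .
\]
\end{corollary}
\begin{proof}
We have $(\beta_*d/\delta)^2=\min\{1,f(d)\}$, where $f(d)=2\alpha\eps\log(1/\eps)\,d^2/\log d$. This function decreases on $(1,\sqrt e)$ and increases afterwards. Moreover, $f(d_0)\to0$, and $f(y/(2\sqrt{\alpha\eps}))\to y^2$ for each fixed $y>0$. The claim follows from Theorem~\ref{thm:main}(ii).
\end{proof}

For the model of \cite{VFP}, the dividing line is $d=\frac12\sqrt{\delta/\gamma}$. This is half the square root of the number of infectious periods in an average stay.

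\section{Conclusion}

In this paper, we studied the threshold of the mean-field SIS model on large sparse open networks with $d>1$. Turnover restores a positive threshold exactly when stays have an exponential moment. For slow turnover and $0<\alpha<\infty$, we found the threshold up to a factor $1+o(1)$. This identifies the range in which the expected network gives the right answer. Outside that range, the threshold depends on the tail of the stays, so two populations with the same degrees and the same turnover rate can behave very differently.

Our results locate the threshold and do not estimate the endemic level. In the construction of Proposition~\ref{prop:surv}(c), the infection is sustained by rare agents, so the level may be very small and visible only in very large populations. Determining this level is a natural next step. Other open cases are the slow-turnover asymptotics for $\alpha=\infty$, which includes bounded stays, and unequal rates of arrivals and departures.

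\end{document}
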